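\documentclass[envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,paralist}
\numberwithin{equation}{section}
\spnewtheorem{observation}[theorem]{Observation}{\bfseries}{\rmfamily}
\spnewtheorem{algorithm}[theorem]{Algorithm}{\bfseries}{\rmfamily}
\spnewtheorem{construction}[theorem]{Construction}{\bfseries}{\rmfamily}
\spnewtheorem{bfproblem}[theorem]{Problem}{\bfseries}{\rmfamily}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\Dir}{\mathcal D}
\newcommand{\pPrec}{P$|$prec$|\Cmax$}
\newcommand{\pTwo}{P2$|$prec,$p_j{\in}\{1,2\}|\Cmax$}
\newcommand{\pThree}{P3$|$prec,$p_j{=}1$,size$_j{\in}\{1,2\}|\Cmax$}
\newcommand{\pChains}{P3$|$chains,$p_j{=}1$,size$_j{\in}\{1,2\}|\Cmax$}

\title{The optimal exponent of precedence-constrained scheduling with bounded partial order width}
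\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Van Bevern et al.\ (DOOR~2016) showed that \pTwo{} and \pThree{} are W[2]-hard parameterized by the width~$w$ of the precedence constraints. Bodlaender and Mallem (IWOCA~2026) strengthened this to XNLP-completeness. Assuming the Strong Exponential Time Hypothesis, we determine the best possible exponent of the running time for every fixed~$w\ge3$. It is $w-1$ for the first problem and $w$ for the second, where the latter bound already holds for disjoint chains. The upper bound $w-1$ comes from a new algorithm that solves \pPrec{} with $n$~jobs of bounded length on any number of machines in $O(n^{w-1}\log^{2w+4}n)$ time, improving on the classical $O(n^w)$-time dynamic program.
\end{abstract}

\section{Introduction}
This paper determines how the width of the precedence constraints governs the time needed to solve the following problem.

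\begin{bfproblem}[\pPrec]
\begin{compactdesc}
\item[\it Input:] A set of $n$ jobs~$j$ with positive integer lengths~$p_j$, a partial order~$\preceq$ on them, and a number~$m$ of identical machines.
\item[\it Find:] Starting times $\sigma_j\in\mathbb N$ such that
\begin{enumerate}
\item $\sigma_i+p_i\le\sigma_j$ whenever $i\prec j$,
\item no point in time lies in more than $m$ intervals $[\sigma_j,\sigma_j+p_j)$, and
\item subject to this, the \emph{makespan} $\Cmax:=\max_j(\sigma_j+p_j)$ is minimum.
\end{enumerate}
\end{compactdesc}
\end{bfproblem}
The prefixes P2 and P3 fix~$m$, and ``chains'' restricts $\preceq$ to disjoint unions of total orders. In the variant with sizes, job~$j$ occupies size$_j$ machines at once.

Mnich and Wiese~\cite{MW15} asked for an $f(p_{\max},w)\cdot\poly(n)$-time algorithm, where $p_{\max}$ is the largest job length and $w$ is the width of~$\preceq$. The main theorem of van Bevern et al.~\cite{BBB16} states that already \pTwo{} and \pThree{} are W[2]-hard parameterized by~$w$. Their reductions increase the parameter only linearly, so the Exponential Time Hypothesis excludes $f(w)\cdot n^{o(w)}$ time (cf.~\cite{DNS26}). Bodlaender and Mallem~\cite[Corollary~1]{BM26} proved both problems XNLP-complete.

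On the positive side, dynamic programming takes $O(n^w)$ time for fixed $w$ and~$p_{\max}$~\cite{Moh89,Ser00}. Jobs of unit length and unit size can even be scheduled in polynomial time on three machines~\cite{OAI26} and on any fixed number of machines~\cite{Jan26}, whatever the width. For the two hard problems above, to our knowledge, the right exponent was not known for any $w\ge3$. We determine it for all such~$w$.

\paragraph{Tight hardness results.}
Under the Strong Exponential Time Hypothesis (SETH), the following holds for every $\varepsilon>0$ (Theorem~\ref{thm:lower}).
\begin{asparaenum}[(1)]
\item For no fixed width $w\ge3$ is \pTwo{} solvable in $O(n^{w-1-\varepsilon})$ time.
\item For no fixed width $w\ge2$ is \pChains{} solvable in $O(n^{w-\varepsilon})$ time.
\end{asparaenum}
Our reduction also yields the W[2]-hardness theorem of~\cite{BBB16}. By~(2), the exponent of Servakh's algorithm for resource-constrained project scheduling~\cite{Ser00} is optimal even for unit jobs, disjoint chains, and one resource of capacity three.

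The reduction in~\cite{BBB16} turns the search for $k$ dominating vertices in an $N$-vertex graph into $\Theta(N^3)$ jobs of width $k+4$ on two machines, which gives an exponent of about~$w/3$. It passes through \textsc{Shuffle Product} with $w-2$ source words, which is solvable in $O(n^{w-2})$ time. Hence no lower bound for that problem would give~(1) along this route. We keep the ``floor'' and ``worker'' jobs of~\cite{BBB16}, as well as the idea of selecting objects by shifting chains, which goes back to Bodlaender and Fellows~\cite{BF95}. However, we allow the floor to be delayed and account for the delay exactly. As in the lower bounds for edit distance and longest common subsequences~\cite{BI15,ABV15,BK15}, all non-orthogonal tuples of vectors get the same cost and orthogonal ones get a smaller cost.

\paragraph{A faster algorithm.}
Result~(1) is a factor~$n$ away from dynamic programming, and it is the algorithm that can be improved. For fixed $p_{\max}$ and $w\ge3$, we solve \pPrec{} on any number of machines in $O(n^{w-1}\log^{2w+4}n)$ time (Theorem~\ref{thm:upper}). This result is unconditional. We work in the geometric state space of Akers~\cite{Ake56} and Servakh~\cite{Ser00}, but skip most of its states. The main ingredient is that, between states satisfying certain congruences, non-preemptive schedules are characterized by a few linear inequalities.

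\paragraph{Preliminaries.}
The \emph{width} of a partial order is the largest number of pairwise incomparable elements. Orders are given by their Hasse diagrams, which have at most $wn$ arcs. For fixed~$w$, the full relation and a partition into $w$ chains are computable in $O(n^2)$ time~\cite{FRS03}. We write $s[i]$ for the $i$th entry of a word or vector. Products and powers of words denote concatenation.

SETH~\cite{IP01} states that, for each $\varepsilon>0$, there is a~$q$ such that $q$-SAT with $n$ variables is not solvable in $O((2-\varepsilon)^n)$ time. We use it only through the following problem.

\begin{bfproblem}[Orthogonal Vectors]
\begin{compactdesc}
\item[\it Input:] Lists $A_0,\dots,A_k$, each of $N$ vectors in $\{0,1\}^d$.
\item[\it Question:] Are there $u_0\in A_0,\dots,u_k\in A_k$ that are \emph{orthogonal}, that is, $u_0[h]\cdots u_k[h]=0$ for all~$h$?
\end{compactdesc}
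\end{bfproblem}
SETH implies that, for no fixed $k\ge1$ and $\varepsilon>0$, this problem is solvable in $N^{k+1-\varepsilon}\cdot\poly(d)$ time~\cite{Wil05,ABV15}.

We also use \emph{range trees}~\cite{Ben80}: for fixed~$q$, one can preprocess $N$ points in~$\mathbb Z^q$ in $O(N\log^qN)$ time so as to find a point in a given axis-parallel box, or report that there is none, in $O(\log^qN)$ time.

\section{Two and three machines and orthogonal vectors}\label{sec:lower}
This section proves both lower bounds by one reduction.

\begin{theorem}\label{thm:lower}\normalfont
Assume SETH and let $\varepsilon>0$.
\begin{compactenum}[(i)]
\item For each fixed $w\ge3$, \pTwo{} with width~$w$ is not solvable in $O(n^{w-1-\varepsilon})$ time.
\item For each fixed $w\ge2$, \pChains{} with $w$ chains is not solvable in $O(n^{w-\varepsilon})$ time.
\end{compactenum}
\end{theorem}
Section~\ref{sec:slots} turns words into jobs, Section~\ref{sec:cells} builds a gadget for testing sums, and Section~\ref{sec:ov} assembles the reduction.

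\subsection{Floors, workers, and slots}\label{sec:slots}
The two-machine part of the next construction is taken from~\cite{BBB16}.

\begin{construction}\label{con:jobs}
Let $s_1,\dots,s_k,t$ be words over $\{a,b\}$, and put $\langle a\rangle:=1$ and $\langle b\rangle:=2$. Each $s_i$ becomes a chain, called \emph{worker~$i$}, with one \emph{$a$-job} or \emph{$b$-job} per letter. The word~$t$ becomes the \emph{floor}.

\emph{Two machines.} A worker job for the letter~$c$ has length~$\langle c\rangle$. For each position~$x$ of~$t$, the floor has a job~$z_x$ of length $\langle t[x]\rangle$ and two incomparable unit jobs $z'_x,z''_x$ that succeed~$z_x$ and precede~$z_{x+1}$. The width is $k+2$.

\emph{Three machines.} All jobs have unit length. A worker job for the letter~$c$ has size~$\langle c\rangle$. The floor is a chain $z_1\prec z_2\prec\cdots$, where $z_x$ has size $3-\langle t[x]\rangle$. There are $k+1$ disjoint chains.
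\end{construction}

Two constants let us treat all cases together. Let $\kappa:=2$ for two machines and $\kappa:=4$ for three. Let $\omega:=1$ if there are three machines and $k=1$, and $\omega:=2$ otherwise. The letters and their jobs have \emph{weights} $\wt(a):=1$ and $\wt(b):=\omega$. The weight of a word is the sum over its letters.

\begin{definition}[slots, delay, work]\normalfont
Given a schedule, let $\tau_0:=0$ and $\tau_{|t|}:=\Cmax$. For $0<x<|t|$, let $\tau_x$ be the time at which the last floor job of position~$x$ is completed. \emph{Slot~$x$} is the interval $[\tau_{x-1},\tau_x)$, and we call it a \emph{$t[x]$-slot}.

Its length is at least $\langle t[x]\rangle+1$ on two machines and at least~$1$ on three. The excess over this minimum is its \emph{delay}~$D_x$. Its \emph{work}~$U_x$ is the weight of the worker jobs processed in it, where parts of jobs count proportionally. The slot is \emph{perfect} if $D_x=0$ and $U_x=\wt(t[x])$.
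\end{definition}
Both $D_x$ and $U_x$ are integers. If $T_0$ is the sum of the minimum slot lengths, then $\Cmax=T_0+\sum_xD_x$.

\begin{lemma}\label{lem:slots}\normalfont
Every schedule has the following properties.
\begin{compactenum}[(i)]
\item $U_x\le\wt(t[x])+3D_x$.
\item A perfect $a$-slot that follows a perfect slot contains one $a$-job and no part of any other worker job.
\item A sequence of consecutive $a$-slots with total delay~$D$ contains at most $4D/\kappa$ entire $b$-jobs.
\end{compactenum}
\end{lemma}
\begin{proof}
(i) Subtracting the floor jobs from the available machine time leaves $\langle t[x]\rangle+2D_x$ units on two machines and $\langle t[x]\rangle+3D_x$ units on three. This settles the case $\omega=2$. If $\omega=1$, then the only worker processes at most $1+D_x$ jobs in the slot.

(ii) On three machines, the slot is one time unit in which one machine is left for the workers. On two machines, the floor uses both machines in the last time unit of either slot, and one unit of machine time is left in between.

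(iii) On three machines, a $b$-job can share its time unit neither with a floor job of an $a$-slot nor with another $b$-job. So there are at most $D$ of them. On two machines, let $\ell$ be the number of slots. Their jobs~$z_x$ have unit length and are never adjacent in time. Hence each $b$-job uses one of the $\ell+D$ time units in which no~$z_x$ runs. These offer $2\ell+2D$ units of machine time, of which the jobs $z'_x,z''_x$ take~$2\ell$. So there are at most $2D$ $b$-jobs.\qed
\end{proof}

To build schedules, we start with the floor alone, scheduled with makespan~$T_0$, and add worker jobs from left to right.

\begin{observation}\label{obs:moves}
\begin{compactenum}[(i)]
\item Without extra time, an $a$-slot can take an $a$-job, and a $b$-slot can take a $b$-job or $\omega$ many $a$-jobs. On three machines, the latter have to belong to distinct workers.
\item For one extra time unit, a $b$-job can be placed between the worker jobs of slots $x$ and $x+1$. On two machines, run $z'_x,z''_x$ on one machine and the $b$-job on the other. On three machines, insert a time unit.
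\item For $\kappa/2$ extra time units, two consecutive unused $a$-slots can take two consecutive $b$-jobs of a worker. On two machines, run $z_x,z'_x,z''_x,z_{x+1}$ on one machine and the $b$-jobs on the other. On three machines, insert two time units.
\end{compactenum}
\end{observation}

\subsection{Testing sums with cells}\label{sec:cells}
\begin{definition}[cells]\normalfont
Let $M:=8k+8$ and $C:=M+4\omega$. For integers $-1\le v\le2$ and $-1\le l\le r\le2k$, the \emph{worker cell} $W(v)$ and the \emph{floor cell} $F(l,r)$ are
\[
W(v):=b^{2+v}\,a^M\,b^{2-v},\qquad F(l,r):=b^{2k+r}\,a^{kM-\omega(r-l)}\,b^{2k-l}.
\]
Their weights are $C$ and $kC$, respectively. A floor cell in~$t$ is \emph{perfect} if all its slots are.
\end{definition}
The cell $F(l,r)$ tests whether the values of $k$ worker cells sum to a number in $[l,r]$.

\begin{lemma}\label{lem:fit}\normalfont
If $V:=v_1+\dots+v_k\in[l,r]$, then cells $W(v_1),\dots,W(v_k)$ of the $k$ workers fit into the slots of $F(l,r)$ without extra time.
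\end{lemma}
\begin{proof}
We use Observation~\ref{obs:moves}(i). The $2k+V$ leading $b$-jobs go into the first slots. The $kM$ $a$-jobs are then taken from the workers in round-robin order. We put $\omega$ of them into each of the next $r-V$ $b$-slots, one into each $a$-slot, and $\omega$ into each of the following $V-l$ $b$-slots. The last $2k-V$ slots take the trailing $b$-jobs.\qed
\end{proof}

For the converse, assume that each $s_i$ is a concatenation of cells $W(0)$ and~$W(2)$, numbered from zero.

\begin{lemma}\label{lem:read}\normalfont
Consider a perfect floor cell $F(l,r)$, and let $U$ be the total work of all earlier slots.
\begin{compactenum}[(i)]
\item Its $a$-slots contain jobs of exactly one cell of each worker~$i$. We say that it \emph{reads} this cell. If that cell is $W(v_i)$ and has number~$y_i$, then $V:=\sum_iv_i$ and the \emph{shift} $\rho:=U-C\sum_iy_i$ satisfy
\begin{equation}\label{eq:shift}
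\omega(V-r)\le\rho\le\omega(V-l).
\end{equation}
\item If it is directly followed by another perfect floor cell, then that cell has the same shift and reads cell $y_i+1$ of each worker~$i$.
\end{compactenum}
\end{lemma}
\begin{proof}
(i) The floor cell starts with a $b$-slot and has at least $kM-4k-2$ $a$-slots. By Lemma~\ref{lem:slots}(ii), each of the latter contains one $a$-job and no other worker job. The jobs of worker~$i$ in these slots are thus consecutive $a$-jobs. They belong to one cell, and there are at most $M$ of them. It follows that every worker contributes at least $M-4k-2>M/2$ jobs.

When the $a$-slots begin, worker~$i$ has therefore done at least $y_iC+\omega(2+v_i)$ work. When they end, it has done at most $y_iC+\omega(2+v_i)+M$. Summing over~$i$ gives
\begin{align*}
\rho+\omega(2k+r)&\ge\omega(2k+V),\\
\rho+\omega(2k+r)+kM-\omega(r-l)&\le\omega(2k+V)+kM,
\end{align*}
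which is~\eqref{eq:shift}.

(ii) Let $\rho'$ and $y'_i$ belong to the next floor cell. Then $\rho'-\rho=C\bigl(k-\sum_i(y'_i-y_i)\bigr)$. By~\eqref{eq:shift}, both shifts have absolute value at most $4k+2<C/2$. Hence $\rho'=\rho$ and $\sum_i(y'_i-y_i)=k$. Reading a cell uses more than half of its $a$-jobs, so $y'_i>y_i$ for all~$i$. Thus $y'_i=y_i+1$.\qed
\end{proof}

\subsection{Lower bounds for scheduling problems of fixed width}\label{sec:ov}
\begin{construction}\label{con:ov}
Let $A_i=(u_{i,0},\dots,u_{i,N-1})$ for $0\le i\le k$, with second indices taken modulo~$N$. For $u\in\{0,1\}^d$, the \emph{worker round} $G(u)$ arises from the bit string
\[
(01)^C\;0^{d+2}\;1\;u\;(01)^C
\]
by replacing each $0$ by $W(0)$ and each $1$ by $W(2)$. We call the factor $0^{d+2}$ the \emph{marker}. With the \emph{guard} $\Gamma:=\bigl(F(0,0)\,F(2k,2k)\bigr)^C$, the \emph{floor round} is
\[
H(u):=\Gamma\;F(-1,0)^{d+2}\;F(-1,2k)\;\Bigl(\prod_{h=1}^dF(-1,2k-u[h])\Bigr)\;\Gamma.
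\]
Both kinds of round have $P:=4C+2d+3$ cells. Let $R:=8kN$ and $Q:=kNPC$, and apply Construction~\ref{con:jobs} to
\[
s_i:=\prod_{j=0}^{R+N-1}G(u_{i,j})\quad(1\le i\le k),\qquad t:=a^Q\,\Bigl(\prod_{j=0}^{R-1}H(u_{0,j})\Bigr)\,a^Q.
\]
The target makespan is $T:=T_0+\kappa kNP+R-8k$.
\end{construction}
The two factors $a^Q$ let each worker choose its offset relative to the floor, at a total price that does not depend on the choice. A round then needs one extra time unit unless it compares orthogonal vectors. The guards prevent one such unit from serving several rounds.

\begin{lemma}\label{lem:ov}\normalfont
There are orthogonal $u_0\in A_0,\dots,u_k\in A_k$ if and only if the instance from Construction~\ref{con:ov} has a schedule of makespan at most~$T$.
\end{lemma}
\begin{proof}
($\Rightarrow$) Let $u_{0,j_0},\dots,u_{k,j_k}$ be orthogonal and let $e_i:=(j_i-j_0)\bmod N$. We place the first $e_i$ rounds of each worker~$i$ into the prefix~$a^Q$ and its last $N-e_i$ rounds into the suffix~$a^Q$. These are $kNP$ cells in total. The four $b$-jobs of each cell form two consecutive pairs. By Observation~\ref{obs:moves}(i) and~(iii), a cell thus needs $M+4\le C$ slots and $\kappa$ extra time units.

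We place round $j+e_i$ of each worker~$i$ into floor round~$j$, cell by cell. Lemma~\ref{lem:fit} applies to all guard cells. In the $8k$ rounds with $j\equiv j_0\pmod N$, it also applies to all other cells, by orthogonality.

In any other round, let $W(v^1),\dots,W(v^q)$ be the cells of worker~1 between the guards, and temporarily append a $b$-job to them. Since $W(v)\,b=b\,W(v-1)$, we have
\[
W(v^1)\cdots W(v^q)\,b=b\,W(v^1-1)\cdots W(v^q-1).
\]
We place the leading $b$-job for one extra time unit by Observation~\ref{obs:moves}(ii). Now each sum~$V$ between the guards has dropped by one. It is $-1$ in the marker and lies in $[-1,2k-1]$ elsewhere. So Lemma~\ref{lem:fit} applies, after which we delete the appended job. The total extra time is $\kappa kNP+R-8k$.

($\Leftarrow$) Assume that there are no orthogonal vectors and consider any schedule. Let $\mu:=\kappa/C\le1/4$ and define the \emph{cost} of slot~$x$ as
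\[
D_x-\mu\bigl(U_x-\wt(t[x])\bigr).
\]
Perfect slots cost zero. By Lemma~\ref{lem:slots}(i), every other slot costs at least~$\mu$: either $D_x\ge1$ and the cost is at least $1-3\mu$, or $D_x=0$ and $U_x\le\wt(t[x])-1$.

We claim that every floor round costs at least one. If, in one of its guards, each of the $C$ pairs $F(0,0)F(2k,2k)$ has an imperfect slot, then the round costs at least $C\mu\ge1$. Otherwise, choose a pair of perfect cells in each guard. By~\eqref{eq:shift}, the first cell of such a pair has shift at least zero and the second has shift at most zero. By Lemma~\ref{lem:read}(ii), both shifts are zero. Hence the work done before either pair is a multiple of~$C$.

Consider the slots from the beginning of the first chosen pair to the beginning of the second. Their total work and their total weight are multiples of~$C$, and $\mu C=\kappa$. Their total cost is therefore an \emph{integer}, and it suffices to show that it is not zero.

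If it were zero, all these slots would be perfect. By Lemma~\ref{lem:read}, their floor cells would read consecutive cells of each worker with shift zero, so $V\le r$ would hold for each of these cells $F(l,r)$. In particular, $F(-1,0)^{d+2}$ would read $d+2$ consecutive zero bits of each worker. These occur only as a marker. The next floor cells would thus read the bit~$1$ and then a vector $u_i\in A_i$ from each worker~$i$. If the floor round is $H(u_0)$, we would get $2\sum_{i=1}^ku_i[h]\le2k-u_0[h]$ for all~$h$. Then $u_0,\dots,u_k$ would be orthogonal. This proves the claim.

Let $D$ and $U$ be the total delay and work in the floor rounds. By the claim,
\begin{equation}\label{eq:mid}
D\ge R+\mu(U-kRPC).
\end{equation}
Let worker~$i$ do $U_i^-$ work in the prefix~$a^Q$ and $U_i^+$ work in the suffix~$a^Q$. These parts contain $\lfloor U_i^-/C\rfloor$ and $\lfloor U_i^+/C\rfloor$ entire cells of worker~$i$, each with four $b$-jobs. By Lemma~\ref{lem:slots}(iii), their total delay is at least
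\begin{equation}\label{eq:ends}
\kappa\sum_{i=1}^k\bigl(\lfloor U_i^-/C\rfloor+\lfloor U_i^+/C\rfloor\bigr)>\mu\bigl(k(R+N)PC-U\bigr)-2\kappa k.
\end{equation}
Adding \eqref{eq:mid} and \eqref{eq:ends} gives $\Cmax>T_0+\kappa kNP+R-2\kappa k\ge T$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
We may assume $\varepsilon\le1$. Take $k:=w-2$ for~(i) and $k:=w-1$ for~(ii). Construction~\ref{con:ov} creates $n=O(Nd)$ jobs in $O(Nd)$ time. By Lemma~\ref{lem:ov}, an $O(n^{k+1-\varepsilon})$-time algorithm would solve \textsc{Orthogonal Vectors} in $N^{k+1-\varepsilon}\cdot\poly(d)$ time.\qed
\end{proof}
The construction is also polynomial in~$k$. If each $A_i$ lists the complemented incidence vectors of the closed neighborhoods in a graph, then orthogonal tuples correspond to dominating sets of size at most $k+1$. Lemma~\ref{lem:ov} thus also implies the W[2]-hardness results of~\cite{BBB16} for both scheduling problems.

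\section{Parallel identical machines and bounded job lengths}\label{sec:upper}
We now match Theorem~\ref{thm:lower}(i), for any number of machines and any bound on the job lengths.

\begin{theorem}\label{thm:upper}\normalfont
For fixed $p$ and $w\ge3$, an optimal schedule for \pPrec{} with job lengths at most~$p$ and width~$w$ is computable in $O(n^{w-1}\log^{2w+4}n)$ time.
\end{theorem}
Hidden constants in this section depend on $p$ and~$w$. We assume $m<w$, since otherwise every job can start as soon as its predecessors are completed.

Section~\ref{sec:boxes} divides the state space into boxes within which the chains do not constrain each other. Section~\ref{sec:jumps} shows how to make long jumps in such a box. Section~\ref{sec:cross} uses these jumps to cross a box in time nearly linear in its surface.

\subsection{Geometric interpretation and free boxes}\label{sec:boxes}
Partition the jobs into $w$ chains, let $L_i$ be the total length of chain~$i$, and let $L:=(L_1,\dots,L_w)$. We write $|x|$ for the sum of the entries of a vector~$x$, and $e_i$ for the $i$th unit vector.

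\begin{definition}[states, steps, walks]\normalfont
A \emph{state} is a point $x$ of $X:=\prod_i\{0,\dots,L_i\}$. It means that the first $x_i$ units of chain~$i$ have been processed. Chain~$i$ is \emph{busy} in~$x$ if one of its jobs has been started but not completed.

Let $\Dir:=\{\delta\in\{0,1\}^w:|\delta|\le m\}$. A \emph{step} leads from a state~$x$ to a state $x+\delta$, where $\delta\in\Dir$ and $\delta_i=1$ for each chain~$i$ that is busy in~$x$. It is \emph{feasible} if all predecessors of the jobs it works on are completed in~$x$. A \emph{walk} is a sequence of consecutive steps. By $f(x)\in\mathbb N\cup\{\infty\}$ we denote the least number of steps of a feasible walk from $0$ to~$x$.
\end{definition}
Feasible walks from $0$ to $L$ are exactly the schedules, so $f(L)$ is the optimal makespan. All finite values of~$f$ are at most~$pn$.

For $i\ne j$, let $\varphi_{ij}(v)$ be the least progress of chain~$j$ that completes all its jobs preceding a job of chain~$i$ that has been started at progress~$v$. These functions are non-decreasing and can be tabulated in $O(n^2)$ time. Call a state~$x$ \emph{consistent} if
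\begin{equation}\label{eq:cons}
x_j\ge\varphi_{ij}(x_i)\qquad\text{for all }i\ne j.
\end{equation}
Feasible walks from~$0$ visit only consistent states. A step from a consistent state~$x$ to $x+\delta$ is feasible if and only if $x+e_i$ is consistent whenever $\delta_i=1$, which takes constant time to check. Visiting all states now gives the classical $O(n^w)$-time algorithm. It works equally well with job sizes and thus matches Theorem~\ref{thm:lower}(ii).

A \emph{box of size~$s$} is a product of $w$ integer intervals with at most $s$ elements each. Its \emph{portals} are the $O(s^{w-1})$ states in which some coordinate is an endpoint of its interval. A box is \emph{free} if all its states are consistent. Every walk between two states of a free box stays in the box and is feasible.

\begin{lemma}\label{lem:boxes}\normalfont
In $O(n^{w-1})$ time, one can partition the consistent states into a sequence of free boxes such that
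\begin{compactenum}[(i)]
\item their sizes are powers of two in $O(n)$, and there are $O((n/s)^{w-1})$ boxes of size~$s$, and
\item if $x\le y$ lie in different boxes, then the box of~$x$ comes first.
\end{compactenum}
\end{lemma}
\begin{proof}
We subdivide as in a quadtree. Let $S=O(n)$ be a power of two exceeding all~$L_i$. Start with the cube $\{0,\dots,S-1\}^w$ and treat a cube whose intersection with~$X$ is~$B$ as follows. Discard it if $B$ is empty or if one of the inequalities~\eqref{eq:cons} fails throughout~$B$. Otherwise, output~$B$ if it is free. In the remaining case, split the cube into $2^w$ cubes of half the side length and treat these in lexicographic order. By monotonicity of~$\varphi_{ij}$, each test takes constant time. The lexicographic order ensures~(ii).

If a cube of side length~$s$ is split, then, for some pair $(i,j)$, it contains a state satisfying $x_j\ge\varphi_{ij}(x_i)$ and a state violating it. Fix $(i,j)$ and let $(\alpha,\beta)$ and $(\alpha',\beta')$ be the grid positions of two such cubes in the coordinates $i$ and~$j$. We cannot have $\alpha<\alpha'$ and $\beta>\beta'$: a satisfying state in the second cube would make all states of the first one satisfying. Hence $\alpha+\beta$ determines $(\alpha,\beta)$, which leaves fewer than $2S/s$ positions. So $O((S/s)^{w-1})$ cubes of side length~$s$ are split. This gives~(i) and the running time.\qed
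\end{proof}

\subsection{Jumps between states of equal color}\label{sec:jumps}
For $\Delta\in\mathbb N^w$, let $\|\Delta\|:=\max\{\Delta_1,\dots,\Delta_w,\lceil|\Delta|/m\rceil\}$. With preemption, independent chains of lengths~$\Delta_i$ need exactly $\|\Delta\|$ time. This is McNaughton's \emph{wrap-around rule}~\cite{McN59}: lay the chains out one after another and cut the result into pieces of length~$\|\Delta\|$, one per machine. Each chain is interrupted at most once. In particular, $\|\Delta\|$ is the least number of vectors from~$\Dir$ with sum~$\Delta$.

The following observation lets us repair a few interrupted jobs at constant cost.

\begin{observation}\label{obs:insert}
Consider a schedule for some of the jobs of independent chains. A missing job can be added on any prescribed machine while increasing the makespan by at most~$2p$. Indeed, let $\tau$ be the completion time of its last scheduled predecessor, or $0$ if there is none. Postponing all jobs that start at or after~$\tau$ by~$2p$ leaves all machines empty during $[\tau+p,\tau+2p)$.
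\end{observation}

An exact algorithm cannot afford even this constant loss. We avoid it by imposing congruences. By B\'ezout's identity, there is an integer $\beta\ge1$, depending only on~$p$, with the following property. For every nonempty $\Lambda\subseteq\{1,\dots,p\}$, each multiple of $\gcd\Lambda$ in $[0,p)$ is an integer combination of~$\Lambda$ with coefficients in $[-\beta,\beta]$. Let $\nu:=2\beta pw^2$ and fix a multiple~$K$ of~$p!$ with
\begin{equation}\label{eq:K}
K\ge2p\nu+p(w^2+w\nu)+p.
\end{equation}

\begin{definition}[points, colors]\label{def:color}\normalfont
A \emph{point} is a pair $(x,\sigma)$ of a state and an integer time. Its \emph{color} consists of $\sigma\bmod K$ and, for each chain,
\begin{compactitem}
\item the time for which its running job has been processed ($0$ if the chain is not busy), and
\item for each $\ell\le p$, the number modulo~$K$ of its completed jobs of length~$\ell$.
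\end{compactitem}
Let $\chi=O(1)$ be the number of colors. For points $a=(x,\sigma)$ and $b=(x+\Delta,\sigma+T)$ with $T>0$, we write $a\sqsubset b$ if
\begin{compactenum}[({J}1)]
\item $0\le\Delta_i\le T$ for all~$i$, and $|\Delta|\le mT$,
\item $\Delta_i>0$ for each chain~$i$ that is busy in~$x$, and
\item there are at most $m$ chains~$i$ that are busy in~$x$ or have $\Delta_i=T$.
\end{compactenum}
\end{definition}

\begin{observation}\label{obs:mono}
Whether $a\sqsubset b$ holds depends only on the color of~$a$ and on $b-a$. It remains true if $(\delta,1)$ with $\delta\in\Dir$ is added to $b-a$.
\end{observation}

\begin{lemma}\label{lem:jump}\normalfont
Let $a=(x,\sigma)$ and $b=(x+\Delta,\sigma+T)$ have the same color, where $T>0$. There is a walk of $T$ steps from $x$ to $x+\Delta$ if and only if $a\sqsubset b$.
\end{lemma}
\begin{proof}
($\Rightarrow$) Condition (J1) is clear. Busy chains and chains with $\Delta_i=T$ advance in the first step, which gives (J2) and~(J3).

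($\Leftarrow$) We schedule the part of each chain between $x$ and $x+\Delta$ within $[0,T)$. Since the colors agree, $T$ and all $\Delta_i$ are multiples of~$K$, and the same chains are busy in both states.

Choose $m$ chains as \emph{residents}, including all chains mentioned in~(J3) and as many chains with $\Delta_i>0$ as possible. Each resident~$j$ will stay on a machine of its own, where it leaves $T-\Delta_j$ units of room. The other chains with $\Delta_i>0$ are \emph{travelers}. Their parts consist of whole jobs, and each length occurring in such a part occurs there at least $K$ times. If there are no travelers, we go directly to Stage~3. Otherwise, all residents have $\Delta_j\ge K$. So the room on each machine and the length of each traveler are at most $T':=T-K$.

\emph{Stage 1: a preemptive schedule for the travelers.}
Lay out the travelers as consecutive intervals of the real line, starting at zero. Independently, do the same with the rooms of the machines. By~(J1), the rooms cover the travelers. Process position~$v$ of the line at time $v\bmod T'$ on the machine whose room contains~$v$. All intervals have length at most~$T'$, so no traveler and no machine is used twice at the same time. A traveler is cut by at most $m-1$ room boundaries and at most one multiple of~$T'$. It thus falls into at most $m+1\le w$ \emph{pieces}, whose lengths are positive multiples of~$K$.

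\emph{Stage 2: removing preemption without changing the loads.}
Consider a traveler whose pieces have lengths $h_1,\dots,h_r$ in order of time, and let $\Lambda$ be its set of job lengths. Set aside $2\beta r\le K$ \emph{spare} jobs of each length in~$\Lambda$, and let $\eta:=2\beta\sum_{\ell\in\Lambda}\ell\le K$. The remaining jobs have total length $\sum_q(h_q-\eta)$. Divide them into $r$ consecutive groups, where group~$q$ ends at the first job boundary at or after $\sum_{q'\le q}(h_{q'}-\eta)$.

The overshoot $\gamma_q$ at this boundary lies in $[0,p)$ and is a multiple of $\gcd\Lambda$, with $\gamma_0=\gamma_r=0$. Write $\gamma_q=\sum_{\ell\in\Lambda}c_{q\ell}\,\ell$ with $|c_{q\ell}|\le\beta$ and $c_{0\ell}=c_{r\ell}=0$. Assign to piece~$q$ the group~$q$ and $2\beta-c_{q\ell}+c_{q-1,\ell}\ge0$ spare jobs of each length~$\ell$. This uses up the spare jobs, and piece~$q$ receives the total length
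\[
(h_q-\eta+\gamma_q-\gamma_{q-1})+(\eta-\gamma_q+\gamma_{q-1})=h_q.
\]

Process each group without gaps from the start of its piece. Then add the at most $\nu$ spare jobs of all travelers by Observation~\ref{obs:insert}, each on the machine of its piece. The result is a non-preemptive schedule for the travelers with makespan at most $T'+2p\nu$, in which no machine's load exceeds its room.

Call a sequence of consecutive jobs of one traveler, processed without gaps on one machine, a \emph{run}. The groups form at most $w^2$ runs. Each insertion splits at most one run per machine and adds one more. So the schedule consists of at most $w^2+w\nu$ runs.

\emph{Stage 3: adding the residents.}
We keep the order of the runs on each machine, but determine their starting times anew. The machine of resident~$j$ first finishes the job of~$j$ that is running in~$x$, if any. Whenever the machine becomes available, it starts its next run if the preceding run of that traveler is complete. Failing this, it starts the next whole job of~$j$. If there is no such job, it waits.

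A run starts at most $p$ time units after the preceding runs of its machine and its traveler are complete, where missing runs count as complete at time zero. By induction along the starting times of Stage~2, the $q$th run is thus postponed by at most~$qp$. By~\eqref{eq:K}, all runs end by time $T-p$.

Let $o_j<p$ be the time for which the running job of resident~$j$ has been processed in $x+\Delta$, or $0$ if there is none. The machine of~$j$ is never idle before the other jobs of~$j$ are complete. These therefore end by time $(\Delta_j-o_j)+(T-\Delta_j)=T-o_j$. Hence the machine is available for the last $o_j$ units of~$j$ during $[T-o_j,T)$. The resulting schedule is the desired walk.\qed
\end{proof}

\subsection{Crossing a free box}\label{sec:cross}
Fix a box~$B$ of size~$s$ from Lemma~\ref{lem:boxes}. We say that a point lies in~$B$ if its state does. The \emph{entries} of~$B$ are the points $(x,f(x')+1)$ for which $f(x')<\infty$ and a feasible step leads from $x'\notin B$ to $x\in B$. If $0\in B$, then $(0,0)$ is also an entry. There are $O(s^{w-1})$ entries. Given them, we want to compute $f$ on all portals of~$B$.

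We first note how to search for jumps. For $a=(x,\sigma)$ and $b=(y,\tau)$, condition~(J1) reads
\begin{equation}\label{eq:range}
x_i\le y_i,\qquad\sigma-x_i\le\tau-y_i\quad(1\le i\le w),\qquad m\sigma-|x|\le m\tau-|y|.
\end{equation}
For given~$b$, this is a range query in dimension $2w+1$. If the color of~$a$ is fixed, then (J2) makes certain inequalities of the first kind strict. Condition~(J3) says that those of the second kind are strict outside some set of $m$ chains that contains the busy ones; as $m<w$, this also forces $\sigma<\tau$. Thus $O(1)$ range queries find a stored point $a\sqsubset b$ of a given color, if there is one.

A \emph{line} with \emph{direction} $\delta\in\Dir$ consists of those points of a set $(z,\tau)+\mathbb Z\cdot(\delta,1)$ that lie in~$B$ and have a time in $[0,pn]$. Although $B$ may have $s^w$ states, far fewer lines cover the graph of~$f$.

\begin{lemma}\label{lem:lines}\normalfont
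Given the entries, one can compute in $O(s^{w-1}\log^{2w+3}n)$ time a set of $O(s^{w-1}\log n)$ lines that covers all points $(z,f(z))$ with $z\in B$ and $f(z)<\infty$.
\end{lemma}
\begin{proof}
For $z\in B$, let $g(z)$ be the minimum of $\sigma+\|z-x\|$ over all entries $(x,\sigma)$ with $x\le z$. We first show that
\begin{equation}\label{eq:approx}
g(z)\le f(z)\le g(z)+4pw\qquad\text{if }f(z)<\infty.
\end{equation}
The first inequality holds since a shortest feasible walk to~$z$ passes through an entry.

For the second, let $(x,\sigma)$ attain $g(z)$. The jobs completed in~$x$ can be scheduled by time~$\sigma$. Replacing $x_i$ by $z_i$ in~$x$ gives a state of~$B$, which is consistent. So, for each job started in~$z$, all predecessors in other chains are completed in~$x$. The jobs completed in~$z$ but not in~$x$ thus form independent chains of lengths at most $z_i-x_i+p$. The wrap-around rule processes them in at most $\|z-x\|+pw$ time and interrupts at most $w$ jobs. We remove these and add them back by Observation~\ref{obs:insert}, at a total cost of at most~$2pw$. As $f(z)<\infty$, at most $m$ chains are busy in~$z$, so $p$ more steps suffice to reach~$z$. This proves~\eqref{eq:approx}.

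Let $z^0$ be the least state of~$B$, and call $\min_i(z_i-z^0_i)$ the \emph{depth} of~$z$. Let $Z$ be the set of all $z\in B$ such that, for some power of two $r\le s$, the depth of~$z$ is less than $2^{w+1}r$ and some coordinate of~$z$ is divisible by~$r$. Each $r$ contributes $O(s^{w-1})$ states. Indeed, if the two conditions concern the same coordinate, then it has $O(1)$ possible values. If they concern different coordinates, then these have $O(r)\cdot O(s/r)$ possible pairs of values. Hence $|Z|=O(s^{w-1}\log n)$.

We compute $g$ on~$Z$ by binary search, using the queries~\eqref{eq:range} on the entries. For each $z\in Z$ with $g(z)<\infty$ and each $c\in\{0,\dots,4pw\}$, we output the lines through $(z,g(z)+c)$ in all directions. This takes the claimed time.

Now consider any $z\in B$ with $f(z)<\infty$, and let $(x,\sigma)$ attain $g(z)$. States of entries have depth zero and belong to~$Z$, so we may assume $z\ne x$. Write $z-x$ as a sum of $\|z-x\|$ nonzero vectors from~$\Dir$. Let $\delta$ be a most frequent summand, and let it occur $q$ times. Since $x$ has depth zero, the depth of~$z$ is at most $\|z-x\|\le2^wq$. Moreover,
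\begin{equation}\label{eq:straight}
g(z-\lambda\delta)=g(z)-\lambda\qquad\text{for }\lambda\in\{0,\dots,q\}.
\end{equation}
Here ``$\le$'' follows by omitting $\lambda$ summands, and ``$\ge$'' follows from $\|\Delta+\lambda\delta\|\le\|\Delta\|+\lambda$.

Let $r$ be the largest power of two with $r\le q$. Then $r\le s$, and all states in~\eqref{eq:straight} have depth less than $2^{w+1}r$. A coordinate~$i$ with $\delta_i=1$ takes $q+1$ consecutive values on them, one of which is divisible by~$r$. So one of these states is in~$Z$. By \eqref{eq:approx} and~\eqref{eq:straight}, one of its lines contains $(z,f(z))$.\qed
\end{proof}

A walk can be shortcut to a constant number of jumps with short step sequences in between. We will show that it suffices to try each short sequence once per line, at the earliest place possible.

\begin{definition}[patterns]\normalfont
A \emph{pattern} consists of two colors $c,c'$ and vectors $\delta_1,\dots,\delta_\ell\in\Dir$, where $0\le\ell\le\chi$. It \emph{occurs} at a point~$b$ if $b$ has color~$c$, the vectors form a walk from the state of~$b$, and the \emph{end} $b+\sum_i(\delta_i,1)$ has color~$c'$.
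\end{definition}

\begin{observation}\label{obs:table}
After $O(n^{w-1})$ preprocessing time, shared by all boxes, the first occurrence of a pattern on a line at or after a given point can be found in constant time. Indeed, there are $O(1)$ patterns, and occurrence is a conjunction of one condition per coordinate and one condition on the time modulo~$K$. Along a line, at most $m\le w-1$ coordinates change. For each pattern and direction, we tabulate the distance to the next place where the conditions on the changing coordinates and on the time hold. Such a table has $O(n^m)$ entries and is filled backwards. The other coordinates are checked directly.
\end{observation}

\begin{algorithm}\label{alg:box}
Given the entries of~$B$, proceed as follows.
\begin{compactenum}[1.]
\item Compute the lines of Lemma~\ref{lem:lines}. Add the line of direction~$0$ through each state of~$B$ that differs from some portal by at most~$\chi$ in every coordinate.
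\item Let $\mathcal R$ be the set of points in~$B$ reachable from an entry in at most $\chi$ steps, where each step increases the time by one.
\item Repeat the following $\chi$ times. For each line and each pattern, find the earliest point~$b$ on the line such that the pattern occurs at~$b$ and $a\sqsubset b$ for some $a\in\mathcal R$ with the color of~$b$. After all these searches, add to~$\mathcal R$ the ends of the occurrences found, as far as they lie in~$B$.
\item For each portal~$y$, return the least $\tau$ with $(y,\tau)\in\mathcal R$, or $\infty$ if there is none.
\end{compactenum}
\end{algorithm}

\begin{proposition}\label{prop:box}\normalfont
Algorithm~\ref{alg:box} computes $f$ on all portals of~$B$ in $O(s^{w-1}\log^{2w+3}n)$ time.
\end{proposition}
\begin{proof}
For each $(z,\tau)\in\mathcal R$, there is a feasible walk of $\tau$ steps from $0$ to~$z$. This follows by induction from Lemma~\ref{lem:jump}, since $B$ is free. Hence no returned value is too small.

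Conversely, let $y$ be a portal with $f(y)<\infty$. A shortest feasible walk to~$y$ consists of points $(z,f(z))$, and its first point in~$B$ is an entry~$b_0$. Starting at~$b_0$, alternately skip to the last point of the walk that has the current color and follow the walk for one step. Each color is handled at most once. Ignoring skips of length zero, we obtain points
\[
b_0,\ a_1,\ b_1,\ \dots,\ a_q,\ b_q,\ a_{q+1}=(y,f(y)),\qquad q\le\chi,
\]
along the walk. Here $a_j$ and $b_j$ are distinct and have the same color, and at most $\chi$ steps lead from $b_j$ to~$a_{j+1}$. Lemma~\ref{lem:jump} gives $a_j\sqsubset b_j$ for $1\le j\le q$. Step~2 puts $a_1$ into~$\mathcal R$, so we are done if $q=0$.

We show by induction on $j\le q$ that, before the $j$th iteration of Step~3, $\mathcal R$ contains a point $a\sqsubset b_j$ with the color of~$b_j$. For $j=1$, take~$a_1$. Assume the statement for some $j<q$. Consider the pattern leading from $b_j$ to $a_{j+1}$ and a line through~$b_j$, which exists by Lemma~\ref{lem:lines}. Let $\delta$ be its direction. The point $b_j$ qualifies in the search for this line and pattern. So the $j$th iteration finds $b_j-\lambda(\delta,1)$ for some $\lambda\ge0$, and the end of this occurrence is
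\[
a':=a_{j+1}-\lambda(\delta,1).
\]
It lies between the point found and~$a_{j+1}$, hence in~$B$, and is added to~$\mathcal R$. It has the color of $a_{j+1}$ and~$b_{j+1}$. By Observation~\ref{obs:mono}, $a_{j+1}\sqsubset b_{j+1}$ implies $a'\sqsubset b_{j+1}$. This completes the induction.

In the $q$th iteration, consider the pattern leading from $b_q$ to $a_{q+1}$ and the line of direction~$0$ through~$b_q$, which was added in Step~1. This search adds a point $(y,\tau)$ with $\tau\le f(y)$. So the value returned for~$y$ is~$f(y)$.

There are $O(s^{w-1}\log n)$ lines and $O(1)$ patterns and iterations, so also $|\mathcal R|=O(s^{w-1}\log n)$. In each iteration, we build one range tree per color for the points of~$\mathcal R$. Consider a line and a pattern with first color~$c$. By Observation~\ref{obs:mono}, the points~$b$ with $a\sqsubset b$ for some $a\in\mathcal R$ of color~$c$ form a final segment of the line. Binary search finds its first point in $O(\log^{2w+2}n)$ time, and Observation~\ref{obs:table} then finds the first occurrence of the pattern. Together with Lemma~\ref{lem:lines}, this gives the claimed running time.\qed
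\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Compute the chains, the functions~$\varphi_{ij}$, the tables of Observation~\ref{obs:table}, and the boxes of Lemma~\ref{lem:boxes}. As $w\ge3$, this takes $O(n^{w-1})$ time. Apply Algorithm~\ref{alg:box} to the boxes in order, and store the values of~$f$ on their portals in a search tree. A step that enters a box from a consistent state outside starts at a portal of an earlier box, by Lemma~\ref{lem:boxes}(ii). So the entries of each box are available when needed. Since $L$ is a portal, we obtain~$f(L)$.

By Lemma~\ref{lem:boxes}(i) and Proposition~\ref{prop:box}, the boxes of size~$s$ take
\[
O\bigl((n/s)^{w-1}\cdot s^{w-1}\log^{2w+3}n\bigr)=O(n^{w-1}\log^{2w+3}n)
\]
time in total, and there are $O(\log n)$ sizes. To recover a schedule, record the origin of each entry and each point of~$\mathcal R$, trace back from $(L,f(L))$, and expand the jumps as in the proof of Lemma~\ref{lem:jump}.\qed
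\end{proof}

\section{Conclusion}
Under SETH, the optimal exponent of \pPrec{} is $w-1$ for every fixed width $w\ge3$ and every fixed bound $p\ge2$ on the job lengths, and two machines already realize the worst case. Allowing jobs that occupy two machines raises the exponent to~$w$, even for unit jobs in disjoint chains.

Two questions remain. First, for a fixed number $m\ge3$ of machines and $w>m$, adding $m-2$ chains of $T$ unit jobs to the two-machine instance of Construction~\ref{con:ov} only shows that the exponent is at least $w-m+1$. We do not know whether it is $w-1$ for each such~$m$. Second, the constants in our algorithm grow very quickly with $p$ and~$w$. It would be interesting to reach the exponent $w-1$ with a polynomial dependence on~$p$.

\begin{thebibliography}{99}
\bibitem{ABV15} Abboud, A., Backurs, A., Vassilevska Williams, V.: Tight hardness results for LCS and other sequence similarity measures. In: Proc.\ 56th FOCS (2015). arXiv:1501.07053
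\bibitem{Ake56} Akers, S.B.: A graphical approach to production scheduling problems. Oper.\ Res. 4(2), 244--245 (1956)
\bibitem{BI15} Backurs, A., Indyk, P.: Edit distance cannot be computed in strongly subquadratic time (unless SETH is false). In: Proc.\ 47th STOC (2015). arXiv:1412.0348
\bibitem{Ben80} Bentley, J.L.: Multidimensional divide-and-conquer. Commun.\ ACM 23(4), 214--229 (1980)
\bibitem{BBB16} van Bevern, R., Bredereck, R., Bulteau, L., Komusiewicz, C., Talmon, N., Woeginger, G.J.: Precedence-constrained scheduling problems parameterized by partial order width. In: Proc.\ DOOR 2016. LNCS, vol.\ 9869, pp.\ 105--120. Springer (2016)
\bibitem{BF95} Bodlaender, H.L., Fellows, M.R.: W[2]-hardness of precedence constrained $k$-processor scheduling. Oper.\ Res.\ Lett. 18(2), 93--97 (1995)
\bibitem{BM26} Bodlaender, H.L., Mallem, M.: The parameterized complexity of scheduling with precedence delays: Shuffle Product and Directed Bandwidth. In: Proc.\ 37th IWOCA (2026). arXiv:2605.03727
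\bibitem{BK15} Bringmann, K., K\"unnemann, M.: Quadratic conditional lower bounds for string problems and dynamic time warping. In: Proc.\ 56th FOCS (2015). arXiv:1502.01063
\bibitem{DNS26} Dvo\v{r}\'ak, M., Nov\'ak, A., \v{S}\r{u}cha, P., Knop, D., Hanen, C.: Parameterized complexity of scheduling problems in robotic process automation. arXiv:2601.11984 (2026)
\bibitem{FRS03} Felsner, S., Raghavan, V., Spinrad, J.: Recognition algorithms for orders of small width and graphs of small Dilworth number. Order 20(4), 351--364 (2003)
\bibitem{IP01} Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J.~Comput.\ Syst.\ Sci. 62(2), 367--375 (2001)
\bibitem{Jan26} Jansen, K.: Precedence constraint scheduling on a fixed number of machines. arXiv:2611.09392 (2026)
\bibitem{McN59} McNaughton, R.: Scheduling with deadlines and loss functions. Manage.\ Sci. 6(1), 1--12 (1959)
\bibitem{MW15} Mnich, M., Wiese, A.: Scheduling and fixed-parameter tractability. Math.\ Program. 154(1--2), 533--562 (2015)
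\bibitem{Moh89} M\"ohring, R.H.: Computationally tractable classes of ordered sets. In: Algorithms and Order, pp.\ 105--193. Kluwer (1989)
\bibitem{OAI26} OpenAI: A polynomial-time algorithm for three-machine unit-job scheduling. Preprint, \texttt{github.com/openai/math} (2026)
\bibitem{Ser00} Servakh, V.V.: Effektivno razreshimy sluchaj zadachi kalendarnogo planirovaniya s vozobnovimymi resursami. Diskretn.\ Anal.\ Issled.\ Oper. 7(1), 75--82 (2000)
\bibitem{Wil05} Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theor.\ Comput.\ Sci. 348(2--3), 357--365 (2005)
\end{thebibliography}
\end{document}
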